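\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{coro}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\cDEG}{c_{\mathrm{DEG}}}

\title{Minimizing Total Busy Time with Parallelism Two:\\ A Short Proof of the $3/2$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ interval jobs that are to be placed on machines running at most two jobs at a time, with the total busy time as the cost. Chen recently gave a combinatorial algorithm of cost at most $L-\lambda/2\le\frac32\OPT$, where $L$ is the total length of the jobs and $\lambda$ is the value of a linear program over the $m$ overlapping pairs of jobs. We prove this bound by a single induction on the jobs. Removing the job that completes first, together with one local-ratio reduction by an amount $\delta$, lowers the value of the linear program by at most $2\delta$, and undoing the step gains $\delta$. The induction builds the schedule directly, so it needs no structural description of schedules. The resulting algorithm consists of two loops over arrays and takes $O(n\log n+m)$ time and $O(n+m)$ space. It is Chen's algorithm with a particular tie-breaking rule, and a variant of the induction covers every other rule.

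\medskip
\noindent\textbf{Keywords:} Approximation algorithms, Interval scheduling, Busy time, Local ratio
\end{abstract}

\section{Introduction}\label{sec:intro}
In interval scheduling with bounded parallelism, every job occupies a prescribed interval of time, and a machine can run up to $g$ jobs at once. Any number of machines may be used, but a machine is paid for whenever it runs a job. The \textit{minimum total busy time problem} is to assign the jobs to machines as cheaply as possible. It models the fiber cost of an optical line~\cite{Winkler03} and the energy use of servers~\cite{ChangKM17}.

This paper concerns the case $g=2$. Chen~\cite[Theorem~4.3]{Chen26} proved that his algorithm LR-PAIR finds a schedule of cost at most
\[
L-\lambda/2\ \le\ \tfrac32(L-\lambda)\ \le\ \tfrac32\,\OPT ,
\]
where $L$ is the total length of the jobs and $\lambda$ is the value of the pair relaxation (Section~\ref{sec:lp}). For $n$ jobs with $m$ overlapping pairs and a connected interval graph, it uses $O(m\log n)$ time and $O(n+m)$ space. Chen first selects pairs of jobs and then shows that the selection can be turned into a schedule. We handle one job at a time instead, which shortens both the proof and the algorithm.

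\subsection{Related Work}
\textbf{Interval jobs.} The case $g=2$ is NP-hard by a result of Winkler and Zhang~\cite{Winkler03}. The algorithms of Alicherry and Bhatia~\cite{AlicherryBhatia03} and of Kumar and Rudra~\cite{KumarRudra05} achieve the ratio $2$ for every $g$, as Chang \textit{et al.}~\cite{ChangKM17} explain. The formulation of the case $g=2$ in terms of pairs, and its relaxation, come from Muir \textit{et al.}~\cite{Muir24}. A revision~\cite{Chen26b} of Chen's paper retains LR-PAIR and the pair formulation, and adds an approximation scheme for fixed $g$. The scheme is much slower, and its guarantee is relative to $\OPT$ rather than to $L-\lambda$. Chen also notes that the ratio $3/2$, without the comparison with $\lambda$, follows from the pair formulation and a theorem of Ye and Borodin~\cite{YeBorodin12}.

\textbf{Techniques.} Like Chen's proof, ours uses the local-ratio method of Bar-Noy \textit{et al.}~\cite{BarNoy01}; comparison with a fractional solution appears in Bar-Yehuda \textit{et al.}~\cite{BarYehuda06}. From Chen we take the order by completion times and the observation that two constraints of the relaxation pay for one reduction. Choosing the heaviest edge at a vertex and then deleting the vertex is the basic step of the matching algorithm of Drake and Hougardy~\cite{Drake03}. Harvey \textit{et al.}~\cite{Harvey18} combine a similar choice with local-ratio reductions for ordinary matchings. The running totals in Section~\ref{sec:ties} are adapted from Paz and Schwartzman~\cite{Paz17}.

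\subsection{Our Contributions}
The approximation guarantee is Chen's. What we add is the following.
\begin{itemize}
\item We derive the guarantee from one induction on the jobs (Lemma~\ref{lem:main}). A job is added to a machine only if it overlaps exactly one job there, so validity and savings are immediate. This removes the three-step argument that conflict-free sets of pairs yield valid schedules~\cite[Lemma~3.1(b)]{Chen26}, as well as the conflict relation, the order on pairs and the accounting over a stack.
\item Each job causes at most one reduction, so the algorithm as written takes $O(n+m)$ time after the jobs are sorted (Theorem~\ref{thm:main}). The Fenwick trees and balanced search trees of~\cite{Chen26} are no longer needed.
\item For completeness, we show that the algorithm is LR-PAIR with a particular tie-breaking rule, and we treat all other rules (Proposition~\ref{prop:ties}). Theorem~\ref{thm:main} does not depend on this part.
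\end{itemize}

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:lp} fix the notation and reprove three elementary facts from~\cite{Muir24,Chen26}. Section~\ref{sec:alg} contains the algorithm and its analysis, and Section~\ref{sec:concl} has closing remarks. No proof relies on an outside result.

\section{Notation and Preliminaries}\label{sec:prelim}
Throughout, $g=2$. The jobs are $1,\ldots,n$, and job $j$ \textit{runs} at the times in $I_j=[s_j,c_j)$, where $s_j<c_j$. Let $N(t)$ be the number of jobs running at time $t$, and let $L=\sum_j(c_j-s_j)=\int N(t)\,dt$. A \textit{schedule} $\phi$ assigns each job to a machine. It is \textit{valid} if no machine ever runs three jobs at once. Its cost, $\cost(\phi)$, is the integral over time of the number of machines that run at least one job, and $\OPT$ is the least cost of a valid schedule. Running times count arithmetic operations and comparisons.

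\textbf{Pairs.} Two jobs \textit{overlap} if their intervals intersect. Let $E$ be the set of unordered pairs $e=ij$ of distinct overlapping jobs, and let $m=|E|$. The pair $ij$ \textit{runs} at the times in $I_i\cap I_j$, and $\ell_{ij}$ is the length of this interval. For vectors $w,y$ indexed by pairs, we write $w\cdot y=\sum_e w_ey_e$ and $w(F)=\sum_{e\in F}w_e$.

\textbf{Savings.} For a valid schedule $\phi$, let $F(\phi)$ be the set of pairs in $E$ whose two jobs share a machine. At time $t$, the number of busy machines is $N(t)$ minus the number of running pairs of $F(\phi)$. Integrating gives
\begin{equation}\label{eq:cost}
\cost(\phi)=L-\ell(F(\phi)).
\end{equation}

\section{The Pair Relaxation}\label{sec:lp}
Let $E(j,t)$ be the set of pairs that contain job $j$ and run at time $t$. The \textit{pair relaxation} is
\[
(\mathrm P)\qquad \lambda=\max\ \ell\cdot y\quad\text{s.t.}\quad y(E(j,t))\le1\quad\text{for all jobs $j$ and times $t$},\qquad y\ge0 .
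\]
The sets $E(j,t)$ change only at endpoints of jobs, so this is the finite linear program of~\cite{Chen26}. As there, we put $\cDEG=L-\lambda$.

\begin{lem}\label{lem:lp}
$L/2\le\cDEG\le\OPT$.
\end{lem}
\begin{proof}
Let $y$ be feasible. Summing the constraints of the $N(t)$ jobs that run at time $t$ shows that the pairs running at $t$ have total $y$-value at most $N(t)/2$. Integration gives $\ell\cdot y\le L/2$, and hence the first inequality. For an optimal schedule $\phi$, the incidence vector of $F(\phi)$ is feasible, so $\lambda\ge L-\OPT$ by~\eqref{eq:cost}.
\end{proof}

\section{A $3/2$-Approximation by Induction on the Jobs}\label{sec:alg}
Number the jobs so that $c_1\le\cdots\le c_n$, and let
\[
K_j=\{k>j: s_k<c_j\}
\]
be the set of later jobs that overlap $j$. All jobs of $K_j\cup\{j\}$ start before $c_j$ and complete no earlier than $c_j$. Hence \emph{they all run at a common time $t_j$}, for instance the latest of their start times.

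The algorithm LR-JOB (Algorithm~\ref{alg:job}) accepts arbitrary real weights on the pairs. In the first loop, each job picks its best later partner, and the weight of this pair is subtracted from the competing pairs of the partner. In the second loop, each job joins its partner if there is room.

\begin{algorithm}[ht]
\caption{LR-JOB}\label{alg:job}
\begin{algorithmic}[1]
\REQUIRE Jobs with $c_1\le\cdots\le c_n$ and weights $w\in\mathbb R^E$.
\FOR{$j=1,\ldots,n$}
  \IF{$w_{jk}>0$ for some $k\in K_j$}
    \STATE Choose $i\in K_j$ with the largest $w_{ji}$, and set $p(j)\leftarrow i$.
    \STATE $w_{ik}\leftarrow w_{ik}-w_{ji}$ for all $k\in K_j\setminus\{i\}$.\label{line:sub}
  \ENDIF
\ENDFOR
\FOR{$j=n,\ldots,1$}
  \STATE If $p(j)$ is defined and its machine holds no other job of $K_j$, put $j$ on that machine. Otherwise put $j$ on a new machine.\label{line:put}
\ENDFOR
\end{algorithmic}
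\end{algorithm}

\begin{lem}\label{lem:main}
For all input weights $w\in\mathbb R^E$, LR-JOB produces a valid schedule $\phi$ with $w(F(\phi))\ge\frac12\,w\cdot y$ for every feasible solution $y$ of \textup{(P)}.
\end{lem}
\begin{proof}
We use induction on $n$; the case $n=0$ is trivial. The first and the last iteration of the algorithm handle job $1$. What happens between them is a run of LR-JOB on the jobs $2,\ldots,n$, with weights $w'\le w$ on the pairs of these jobs. Let $\phi'$ be its schedule, and let $y'$ be the restriction of $y$ to these pairs. By induction, $\phi'$ is valid and $w'(F(\phi'))\ge\frac12\,w'\cdot y'$.

If $p(1)$ is undefined, job $1$ changes no weight and gets its own machine. None of its pairs has positive weight, so $w\cdot y\le w'\cdot y'$ and we are done. Otherwise let $i=p(1)$ and $\delta=w_{1i}>0$.

\emph{The relaxation loses at most $2\delta$.} By the choice of $i$ and the constraints for $(1,t_1)$ and $(i,t_1)$,
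\[
w\cdot y-w'\cdot y'=\sum_{k\in K_1}w_{1k}\,y_{1k}+\delta\sum_{k\in K_1\setminus\{i\}}y_{ik}\ \le\ \delta+\delta .
\]

\emph{The schedule gains at least $\delta$.} If the machine of $i$ in $\phi'$ holds another job $k\in K_1$, then job $1$ gets its own machine, and $F(\phi)=F(\phi')$ contains the pair $ik$, for which $w_{ik}=w'_{ik}+\delta$. If not, job $1$ joins a machine on which it overlaps only $i$, and $F(\phi)$ is $F(\phi')$ together with the pair $1i$ of weight $\delta$. In both cases $\phi$ is valid and
\[
w(F(\phi))\ \ge\ w'(F(\phi'))+\delta\ \ge\ \tfrac12\,w'\cdot y'+\delta\ \ge\ \tfrac12\,w\cdot y .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
For $g=2$, LR-JOB with the weights $w=\ell$ takes $O(n\log n+m)$ time, including the sorting of the jobs, and $O(n+m)$ space. It produces a valid schedule $\phi$ with
\begin{equation}\label{eq:main}
\cost(\phi)\ \le\ L-\frac\lambda2\ \le\ \frac32\,\cDEG\ \le\ \frac32\,\OPT .
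\end{equation}
\end{thm}
\begin{proof}
By~\eqref{eq:cost} and Lemma~\ref{lem:main}, $\cost(\phi)\le L-\lambda/2=(L+\cDEG)/2$. Lemma~\ref{lem:lp} gives the other two inequalities.

The jobs $j<k$ that overlap $k$ are those with $c_j>s_k$, so they are consecutive and end at $k-1$. Scanning them for each $k$ builds all lists $K_j$, and an array for $k$ that holds $w_{jk}$ in position $k-j$, in $O(n+m)$ time and space. Iteration $j$ of either loop then takes $O(1+|K_j|)$ time, and $\sum_j|K_j|=m$.
\end{proof}

If the interval graph is connected, as~\cite{Chen26} assumes, then $m\ge n-1$, and our time bound is within the bound $O(m\log n)$ stated there. Since Lemma~\ref{lem:main} allows any weights, it also gives Chen's extension to items with sizes.

\begin{coro}[{\cite[Corollary~4.6]{Chen26}}]\label{cor:tbp}
Suppose that each job has a size in $(1/3,1]$, and that the jobs running together on a machine must have total size at most $1$. Then Theorem~\ref{thm:main} holds for this problem if, in the algorithm and in \textup{(P)}, $\ell_e$ is replaced by $0$ for each pair $e$ of total size greater than $1$.
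\end{coro}
\begin{proof}
The permitted schedules are the valid schedules $\phi$ for which $F(\phi)$ contains no such pair. For them, \eqref{eq:cost} and Lemma~\ref{lem:lp} remain true with the new weights. The output is permitted, because LR-JOB adds a pair to $F(\phi)$ only if its weight was positive when it was picked, and weights never increase.
\end{proof}

\subsection{LR-PAIR and tie-breaking}\label{sec:ties}
Write $[\sigma_e,\tau_e)$ for the interval in which the pair $e$ runs. Two distinct pairs \textit{conflict} if they lie in a common set $E(j,t)$. Chen's LR-PAIR scans a list of the pairs sorted by non-decreasing $\tau_e$, starting from the weights $\ell$. A pair whose current weight $\delta$ is positive is pushed on a stack, and $\delta$ is subtracted from all later pairs in conflict with it. The pairs are then popped, and each is kept unless it conflicts with one already kept. The machines are the connected components of the graph that the kept pairs form on the jobs.

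LR-JOB is the special case in which the pairs $jk$, $k\in K_j$, are listed by increasing $j$, with the currently heaviest pair first for each $j$. Indeed, if this pair $ji$ is pushed, the later pairs in conflict with it are $jk$ and $ik$ for $k\in K_j\setminus\{i\}$. The former become non-positive and are skipped. The latter are the pairs reduced in line~\ref{line:sub} and tested in line~\ref{line:put}. For other ways of breaking ties, the induction removes a pair instead of a job.

\begin{prop}\label{prop:ties}
For $g=2$ and every list of $E$ sorted by non-decreasing $\tau_e$, LR-PAIR produces a valid schedule satisfying~\eqref{eq:main}. Apart from the $O(m\log n)$ comparisons that sort the list, it can be run in $O(n\log n+m)$ time and $O(n+m)$ space.
\end{prop}
\begin{proof}
Fix a feasible $y$. We show by induction that on every suffix of the list, with any weights $w$, LR-PAIR produces a valid schedule $\phi$ of all jobs such that $F(\phi)$ is the set of kept pairs and $2w(F(\phi))\ge\sum_{e\text{ listed}}w_ey_e$. Then~\eqref{eq:main} follows as before. The empty suffix is trivial. Let $ji$ be the first pair, where $c_j\le c_i$, and let $\delta=w_{ji}$. If $\delta\le0$, the pair is skipped and the claim is inherited, so let $\delta>0$.

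Let $t$ be the latest start time before $c_j$. No job of a listed pair completes before $c_j$, so every such job that overlaps $j$ runs at $t$. Hence $ji$ and the listed pairs in conflict with it are exactly the listed pairs in $E(j,t)\cup E(i,t)$, and processing $ji$ lowers the sum by at most $2\delta$. Let $\phi'$ be the schedule for the rest of the list. If a pair of $F(\phi')$ conflicts with $ji$, then $\phi=\phi'$, and restoring the weight of that pair gains $\delta$. Otherwise $j$ lies in no pair of $F(\phi')$ and is alone on its machine. Moreover, no job $k\ne i$ on the machine of $i$ overlaps $j$: it lies in a kept pair, so it would run at $t$, and $ik\in F(\phi')$ would conflict with $ji$. Thus keeping $ji$ preserves validity and adds only this pair to $F(\phi')$, which again gains $\delta$.

For the time bound, note that if $e$ precedes $f$ and shares a job with it, they conflict exactly when $\tau_e>\sigma_f$. For each job $j$, maintain the total $D_j$ of the amounts $\delta$ of the pushed pairs that contain $j$. For $f=ij$, record $D_i+D_j$ as soon as all pairs with $\tau_e\le\sigma_f$ have been scanned; to do so, group the pairs by $\sigma_f$ along the sorted start times. When $f$ is reached, its weight is $\ell_f$ minus the increase of $D_i+D_j$ since that record. While popping, it suffices to store for each job the least $\sigma_f$ of a kept pair containing it. Each pair therefore takes constant time.
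\end{proof}

\section{Concluding Remarks}\label{sec:concl}
Lemma~\ref{lem:main} uses one property of intervals: the job that completes first and all jobs that overlap it run at a common time. The assumption $g=2$ enters through~\eqref{eq:cost}, which makes the savings a sum over pairs, and through the right-hand side $1$ in (P). Neither holds for $g\ge3$, and the argument does not address Chen's conjecture of a $(2-1/g)$-approximation when $g$ is part of the input~\cite{Chen26b}.

\begin{thebibliography}{99}

\bibitem{AlicherryBhatia03}
M.~Alicherry and R.~Bhatia, ``Line system design and a generalized coloring problem,'' in \emph{Proc.\ ESA}, LNCS 2832, 2003, pp.~19--30.

\bibitem{BarNoy01}
A.~Bar-Noy, R.~Bar-Yehuda, A.~Freund, J.~Naor, and B.~Schieber, ``A unified approach to approximating resource allocation and scheduling,'' \emph{Journal of the ACM}, vol.~48, no.~5, pp.~1069--1090, 2001.

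\bibitem{BarYehuda06}
R.~Bar-Yehuda, M.~M. Halld\'orsson, J.~Naor, H.~Shachnai, and I.~Shapira, ``Scheduling split intervals,'' \emph{SIAM Journal on Computing}, vol.~36, no.~1, pp.~1--15, 2006.

\bibitem{ChangKM17}
J.~Chang, S.~Khuller, and K.~Mukherjee, ``LP rounding and combinatorial algorithms for minimizing active and busy time,'' \emph{Journal of Scheduling}, vol.~20, no.~6, pp.~657--680, 2017.

\bibitem{Chen26}
C.-Y. Chen, ``Minimizing total busy time with bounded parallelism: A $3/2$-approximation for parallelism two and a forest characterization for general parallelism,'' arXiv:2611.32048, version of November 2026.

\bibitem{Chen26b}
C.-Y. Chen, ``Minimizing total busy time with bounded parallelism: A PTAS for fixed parallelism and a fast $3/2$-approximation for parallelism two,'' arXiv:2611.32048, version of December 2026. The $3/2$-approximation is Theorem~5.3 in this version.

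\bibitem{Drake03}
D.~E. Drake and S.~Hougardy, ``A simple approximation algorithm for the weighted matching problem,'' \emph{Information Processing Letters}, vol.~85, no.~4, pp.~211--213, 2003.

\bibitem{Harvey18}
N.~J.~A. Harvey, C.~Liaw, and P.~Liu, ``Greedy and local ratio algorithms in the MapReduce model,'' in \emph{Proc.\ SPAA}, 2018; arXiv:1806.06421.

\bibitem{KumarRudra05}
V.~Kumar and A.~Rudra, ``Approximation algorithms for wavelength assignment,'' in \emph{Proc.\ FSTTCS}, LNCS 3821, 2005, pp.~152--163.

\bibitem{Muir24}
C.~Muir, L.~Marshall, and A.~Toriello, ``Temporal bin packing with half-capacity jobs,'' \emph{INFORMS Journal on Optimization}, vol.~6, no.~1, pp.~46--62, 2024.

\bibitem{Paz17}
A.~Paz and G.~Schwartzman, ``A $(2+\epsilon)$-approximation for maximum weight matching in the semi-streaming model,'' in \emph{Proc.\ SODA}, 2017; arXiv:1702.04536.

\bibitem{Winkler03}
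P.~Winkler and L.~Zhang, ``Wavelength assignment and generalized interval graph coloring,'' in \emph{Proc.\ SODA}, 2003, pp.~830--831.

\bibitem{YeBorodin12}
Y.~Ye and A.~Borodin, ``Elimination graphs,'' \emph{ACM Transactions on Algorithms}, vol.~8, no.~2, art.~14, 2012.

\end{thebibliography}
\end{document}
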